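# A Short Proof of the Artificial-Atom Runtime Bound for the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeman, Reimherr and Slavković bound the expected cost of an exact draw from the exponential mechanism in terms of the acceptance probability of a Metropolis chain. Their proof combines an artificial atom, a regenerative perfect sampler and a Bernoulli factory. We give a proof of a few lines that uses no ergodic theory and no Bernoulli factory. Because the probability of moving to the atom is at most one, the proposal density at the atom is bounded. This bounds the normalizing constant from below, and ordinary rejection sampling then beats the published bound by a factor of at least 162. The same inequality gives the published bound for the regenerative sampler itself. Two points in the original formulation need to be fixed: the base measure must be normalized, and the regenerative sampler needs a term that is missing from its printed proposal. Counterexamples show that neither point can be ignored.

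## 1 Introduction

### 1.1 Problem setup

The exponential mechanism [9] is $\epsilon$-differentially private ($\epsilon$-DP) when its output is drawn exactly from a prescribed density $f_X$. A Markov chain stopped after a fixed number of steps usually has a different law, and the guarantee can be lost.

Seeman, Reimherr and Slavković [13] address this by adding an atom, with a weight parameter $k\in(0,1)$, at a point where the loss vanishes. Their main result, `ConfAtomPerfect` [13, Theorem 2], makes two claims. The modified chain moves to the atom with probability bounded away from zero, and $f_X$ can be sampled exactly with a number of proposals $N_{\mathrm{prop}}$ satisfying

$$
\mathbb E[N_{\mathrm{prop}}]\le \frac{48}{k^2(1-k)^2\,\inf_{y}p_{\mathrm{Accept}}(y)}. \tag{1}
$$

Here $p_{\mathrm{Accept}}$ is the acceptance probability of the original chain. Their argument obtains exactness from the perfect sampler of Lee, Doucet and Łatuszyński [7]. It obtains (1) by multiplying four runtime estimates, one of which rests on Huber's Bernoulli factory [6]. We show that both claims follow from a single transition probability.

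### 1.2 Contributions

1. We prove both claims for every loss, symmetric proposal and weight $k$ for which the chain of [13] is defined (Theorem 1). The proof invokes no outside result, and it improves (1) to $2/(k\,p_{\mathrm{Accept}}(a))$, where $a$ is the atom.
2. The statement in [13] also names a particular sampler. We recover (1) for that sampler from the same inequality (Corollary 1). For this we make its proposal symmetric, as [13] asserts it to be. With the formula as printed, the sampler can fail to be private (Section 3.1).
3. The scale of the base measure is left open in [13]. We take its mass to be at most one, which covers both numerical examples there. With no restriction on the mass, (1) fails for every sampler that reads the data by evaluating the loss at its proposals (Section 3.2).

### 1.3 Related literature

Rejection sampling is due to von Neumann [14]. Awan and Rao [1] study it for the exponential mechanism, with a focus on timing attacks. Its relation to Markov chain samplers is well known in several settings. Liu [8] compares it with the independence sampler, Murdoch and Green [10] and Murray [11] connect it to coupling from the past for that sampler, and Wang et al. [15, Theorem 28] obtain it as a special case of a regenerative perfect sampler.

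The lower bound $k/2$ on the probability of moving to the atom comes from [13]. Our addition is to use the same formula as an *upper* bound on the proposal density, which ties rejection sampling to (1) for general symmetric proposals. We know of no earlier proof of (1) other than the one in [13].

Artificial atoms, together with a separate distribution for leaving the atom, were introduced by Brockwell and Kadane [2]. Corollary 1 uses the geometric mixture representation of [5, 10] and the method of marking regenerations from [12] and [7, Algorithm 2]. We reprove the little that we need. Section 3.2 uses the standard hidden-mode argument for query lower bounds; see [4] and the references there.

## 2 Methods

### 2.1 Notation

Let $\mathcal Y\subset\mathbb R^d$ be compact, and let $\nu$ be a base measure on $\mathcal Y$, scaled so that $V\triangleq\nu(\mathcal Y)\le1$. Write $\xi_y$ for the point mass at $y$. Databases $X,X'\in\mathcal X^n$ are adjacent if they differ in one entry.

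**Definition 1** (Differential privacy [3]). A family of output laws $\{\mu_X\}$ is $\epsilon$-DP if $\mu_X(A)\le e^\epsilon\mu_{X'}(A)$ for all measurable $A$ and adjacent $X,X'$.

**Definition 2** (Exponential mechanism [9]). Let $L_X\ge0$ be measurable losses on $\mathcal Y$ with $|L_X-L_{X'}|\le\Delta_L$ for adjacent $X,X'$. Put

$$
w_X(y)\triangleq\exp\Big(-\frac{\epsilon L_X(y)}{2\Delta_L}\Big),\qquad Z_X\triangleq\int_{\mathcal Y} w_X\,d\nu>0 .
$$

The mechanism's output law $\mu_X$ has density $f_X\triangleq w_X/Z_X$ with respect to $\nu$.

Let $q_X(y,z)=q_X(z,y)$ be a proposal density with respect to $\nu$. We allow proposal densities to have total mass less than one, in which case the remaining mass is a rejected proposal, such as one that falls outside $\mathcal Y$. Ratios with zero denominator are read as $1$. The Metropolis acceptance probability is

$$
p_{\mathrm{Accept}}(y)\triangleq\int_{\mathcal Y} q_X(y,z)\min\Big\{1,\frac{f_X(z)}{f_X(y)}\Big\}\,d\nu(z)\le 1.
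$$

### 2.2 The chain with an artificial atom

Suppose that $L_X(a)=0$ and $\mu_X(\{a\})=0$, so that $\nu(\{a\})=0$. For $k\in(0,1)$, the construction in [13] sets

$$
\tilde f_X\triangleq(1-k)f_X+k\mathbf 1_{\{a\}},\qquad
\tilde\nu\triangleq(1-k)\nu+k\xi_a,\qquad
\tilde q(y,z)\triangleq\tfrac12\big[q_X(y,z)+\mathbf 1_{\{z=a\}}\big].
$$

Its Metropolis kernel, written out in the appendix of [13], is

$$
\tilde\Pi_X(y,dz)=\tilde q(y,z)\min\Big\{1,\frac{\tilde f_X(z)}{\tilde f_X(y)}\Big\}\,\tilde\nu(dz)+r(y)\,\xi_y(dz), \tag{2}
$$

where $r(y)$ is the probability of rejection. As in [13], $\tilde q$ is taken to be a proposal density, so that (2) is a transition kernel. Explicitly,

$$
\int_{\mathcal Y}\tilde q(y,z)\,d\tilde\nu(z)\le1\qquad\text{for all }y\in\mathcal Y. \tag{3}
$$

### 2.3 Private sampling

> **Algorithm A** (`RejectPerfect`).
> 1. Propose $Y\sim\nu/V$.
> 2. With probability $w_X(Y)$, release $Y$. Otherwise return to step 1.

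**Theorem 1.** *In the setting of Sections 2.1 and 2.2:*

1. *$\inf_{y\in\mathcal Y}\tilde\Pi_X(y,\{a\})>\beta$ for $\beta=k/4$.*
2. *Algorithm A samples exactly from $f_X$, is $\epsilon$-DP, and satisfies*

$$
\mathbb E[N_{\mathrm{prop}}]\le\frac{2}{k\,p_{\mathrm{Accept}}(a)}\le\frac{48}{k^2(1-k)^2\inf_{y}p_{\mathrm{Accept}}(y)} .
$$

*Proof.* Since $w_X\le1=w_X(a)$, both $f_X$ and $\tilde f_X$ are largest at $a$. A proposal of $a$ is therefore always accepted. By the symmetry of $q_X$, every $y$ satisfies

$$
1\ \ge\ \tilde\Pi_X(y,\{a\})\ \ge\ k\,\tilde q(y,a)\ =\ \frac k2\big(1+q_X(a,y)\big)\ \ge\ \frac k2 .
$$

This proves part 1. It also shows that $q_X(a,y)\le(2-k)/k$, and hence

$$
p_{\mathrm{Accept}}(a)=\int_{\mathcal Y} q_X(a,y)\,w_X(y)\,d\nu(y)\le\frac{2-k}{k}\,Z_X . \tag{4}
$$

One round of Algorithm A releases a point of a set $A$ with probability $V^{-1}\int_Aw_X\,d\nu=(Z_X/V)\,\mu_X(A)$. The rounds are independent, so the output has law $\mu_X$ and $N_{\mathrm{prop}}$ is geometric with mean $V/Z_X$. By (4), this mean is at most $2/(k\,p_{\mathrm{Accept}}(a))$.

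Finally, adjacent databases have $w_X\le e^{\epsilon/2}w_{X'}$ and $Z_X\ge e^{-\epsilon/2}Z_{X'}$. Thus $f_X\le e^\epsilon f_{X'}$, which gives $\epsilon$-DP. ∎

The two bounds in part 2 differ by a factor of at least $24/(k(1-k)^2)\ge162$. For an arbitrary finite $V$, the same proof gives $\mathbb E[N_{\mathrm{prop}}]\le 2V/(k\,p_{\mathrm{Accept}}(a))$, so (1) continues to hold up to $V=162$. Algorithm A does not need to know $a$ or $Z_X$, whereas (2) involves both.

We next turn to the sampler named in [13], which Theorem 1 did not need. It takes a kernel of the form $P(y,\cdot)=\beta\xi_a+(1-\beta)R(y,\cdot)$, where $R$ is a transition kernel. One *pass* [13, Algorithm 1] draws $M\sim\mathrm{Geometric}(\beta)$ on $\{1,2,\dots\}$, takes $M-1$ steps of $R$ from $a$, and returns the final state. Passes are repeated until the result differs from $a$ [13, Algorithm 2].

The acceptance rule in (2) is the one for symmetric proposals. However, $\tilde q(z,a)=\tilde q(a,z)+\frac12$ for $z\ne a$. We restore symmetry by changing only the proposal made from the atom:

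$$
\hat q(y,\cdot)\triangleq\tilde q(y,\cdot)\ \ (y\ne a),\qquad \hat q(a,z)\triangleq\tilde q(z,a)\ \ (z\ne a),\qquad \hat q(a,a)\triangleq1 .
$$

The new proposal from $a$ has $\tilde\nu$-mass at most $k+(1-k)(1+V)/2\le1$. Let $\hat\Pi_X$ be the kernel (2) with $\hat q$ in place of $\tilde q$. It still satisfies $\hat\Pi_X(y,\{a\})\ge k\,\hat q(y,a)\ge k/2$.

**Corollary 1.** *With $P=\hat\Pi_X$ and $\beta=k/4$, the sampler of [13] has output law $\mu_X$ and is therefore $\epsilon$-DP. It can be run without a Bernoulli factory, with*

$$
\mathbb E[N_{\mathrm{prop}}]\le\frac{12}{k(1-k)^2\,p_{\mathrm{Accept}}(a)} .
$$

*In particular, it satisfies (1).*

*Proof.* The function $\hat q(y,z)\min\{\tilde f_X(y),\tilde f_X(z)\}$ is symmetric, so $\hat\Pi_X$ preserves the probability measure

$$
\pi\ \propto\ \tilde f_X\,\tilde\nu=(1-k)^2\mu_X+\big(k^2+k(1-k)/Z_X\big)\,\xi_a .
$$

Iterating $\pi=\beta\xi_a+(1-\beta)\pi R$ gives $\pi=\sum_{m\ge1}\beta(1-\beta)^{m-1}\xi_aR^{m-1}$, which is the law of one pass. The first result different from $a$ therefore has law $\mu_X$. By (4) and $p_{\mathrm{Accept}}(a)\le1$, the expected number of passes is

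$$
\frac{(1-k)^2+k^2+k(1-k)/Z_X}{(1-k)^2}\le\frac{3-5k+3k^2}{(1-k)^2\,p_{\mathrm{Accept}}(a)} . \tag{5}
$$

To perform a pass, run $\hat\Pi_X$ from $a$. Whenever $a$ is proposed from the current state $y$, stop and return $y$ with probability $1/(4\hat q(y,a))$. From every state, a step stops with probability exactly $k/4=\beta$. Given that it does not stop, it has law $R$. This procedure is thus a pass, and it uses $4/k$ proposals on average. Wald's identity, (5) and $3-5k+3k^2\le3$ give the bound. ∎

The constant 48 also holds if the steps of $R$ are generated with the Bernoulli factory, as in [13]. By [7, Propositions 3 and 4], if $\beta\le1/4$ and $\inf_yP(y,\{a\})\ge2\beta$, such a pass uses at most $12/\beta$ draws from $P$ in expectation. Here $12/\beta=48/k$. Multiplying by (5) gives (1), because

$$
1-k(3-5k+3k^2)=(1-k)(1-2k+3k^2)\ge0 .
$$

## 3 Examples

The two examples explain the symmetrization and the normalization. Neither is used in the proofs above.

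### 3.1 Mean with $L_1$ loss: the printed proposal can leak the data

Take $\mathcal X=\mathcal Y=[0,1]$ with Lebesgue measure, $n=1$, $L_X(y)=|y-X|$, $a=X$ and $k=1/2$. Let $q_X(y,z)=2$ when $y$ and $z$ lie in the same half of the interval, and $q_X(y,z)=0$ otherwise. This proposal is symmetric, and the integral in (3) is at most $\frac14+\frac34=1$.

Started at $a$, the printed kernel $\tilde\Pi_X$ never leaves the half that contains $a$. With $P=\tilde\Pi_X$, the outputs for the adjacent databases $X=0$ and $X=1$ therefore lie in disjoint sets, and the sampler is not private for any finite $\epsilon$. Theorem 1 and Corollary 1 both apply to this instance.

The loss of exactness is not limited to reducible proposals.

**Proposition 1.** *If the sampler of [13] with $P=\tilde\Pi_X$ has output law $\mu_X$, then $q_X(a,\cdot)$ is constant $\mu_X$-almost everywhere.*

The proof is in Appendix A.1. The condition fails, for instance, for the Laplace proposals of [13, Section 3.1].

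### 3.2 A hidden mode: the base measure must be normalized

For this example we drop the condition $V\le1$. We consider samplers that access the data only by evaluating $L_X$ or $f_X$ at adaptively chosen points. They may also be told $a$ and $Z_X$. All the samplers above are of this kind when the proposal does not depend on the data, and they need at most one evaluation per proposal.

**Proposition 2.** *For every $\epsilon>0$ and integer $m\ge2$, there is an exponential mechanism on $[0,m]$ with Lebesgue base measure, and a symmetric proposal independent of the data, such that:*

1. *the assumptions of Section 2.2 hold for every $k\in(0,1)$, and $p_{\mathrm{Accept}}\ge1/2$ everywhere;*
2. *every exact sampler of the kind above makes at least $(m-7)/36$ evaluations in expectation on some database.*

The proof is in Appendix A.2. On these instances the right side of (1) is at most $96/(k^2(1-k)^2)$, so (1) fails for large $m$. For fixed $k$, the linear dependence on $V$ noted after Theorem 1 is therefore optimal.

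Dividing $\nu$ by $m$ and multiplying the proposal density by $m$ gives the same sampling problem with $V=1$. Condition (3) then holds only for $k\le2/(m+1)$. So the requirement that $\tilde q$ be a proposal density with respect to $\tilde\nu$ cannot be dropped either.

## 4 Discussion

A high acceptance rate usually says little about the cost of exact sampling, since a chain with tiny steps can accept nearly every move. The bound (1) holds because the construction limits how concentrated the proposal at $a$ can be. Under that limit, a high acceptance rate at $a$ forces a large normalizing constant, which is all that rejection sampling needs.

### 4.1 Limitations

Algorithm A draws from the normalized base measure, and so does the symmetric proposal $\hat q$ when it leaves the atom. This is elementary for the cubes and $L_1$ balls used in [13], but it need not be for a general compact set. The cost $V/Z_X$ can be exponential in the dimension, in which case Theorem 1 shows that the right side of (1) is too.

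As in [13, Theorem 2], the privacy guarantee covers the released value and not the runtime. Awan and Rao [1] give ways to hide the runtime of a rejection sampler.

### 4.2 Future research

By the left side of (5), the implementation in Corollary 1 uses more than $4/Z_X$ proposals on average, so its local moves never improve on Algorithm A. It would be useful to know for which losses a different atom construction can turn good local mixing into a faster exact sampler.

## A Proofs

### A.1 Proof of Proposition 1

The law $\pi=\sum_{m\ge1}\beta(1-\beta)^{m-1}\xi_aR^{m-1}$ of one pass satisfies $\pi=\beta\xi_a+(1-\beta)\pi R=\pi\tilde\Pi_X$ and $\pi(\{a\})\ge\beta$. If the sampler is exact, then $\pi=t\mu_X+(1-t)\xi_a$ for some $t\in(0,1)$.

Moves between two points other than $a$ are in detailed balance under $\mu_X$. Invariance of $\pi$ therefore forces the flow from $z$ to $a$ to equal the flow from $a$ to $z$, for $\nu$-almost every $z$:

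$$
t\,f_X(z)\cdot\frac k2\big(1+q_X(a,z)\big)=(1-t)\cdot\frac{1-k}{2}\,q_X(a,z)\,\frac{(1-k)f_X(z)}{\tilde f_X(a)} .
$$

Cancelling $f_X(z)$ shows that $q_X(a,z)/(1+q_X(a,z))$ is constant $\mu_X$-almost everywhere. Hence so is $q_X(a,z)$. ∎

### A.2 Proof of Proposition 2

Partition $[0,m]$ into unit intervals $I_1,\dots,I_m$, with $a=0\in I_1$. Let $\mathcal X=\{2,\dots,m\}$, and choose $n$ with $e^{-\epsilon n/2}\le1/m$. Define $L_X=0$ on $I_1$, and $L_X=\#\{i:X_i\ne j\}$ on $I_j$ for $j\ge2$. We may take $\Delta_L=1$. Let

$$
q(y,z)=\tfrac12\,\mathbf 1_{\{y,\,z\text{ lie in the same interval}\}}+\tfrac1{2m}.
$$

This is a symmetric probability density in $z$ with $q\le1$, so the integral in (3) is at most $(1-k)/2+k\le1$. Proposals within the current interval are always accepted, so $p_{\mathrm{Accept}}\ge1/2$. This proves part 1.

For the database $X^j=(j,\dots,j)$, the normalizing constant is $Z=2+(m-2)e^{-\epsilon n/2}\le3$, which does not depend on $j$. Thus $\mu_{X^j}(I_j)\ge1/3$. Suppose that an exact sampler makes at most $T$ evaluations in expectation on each $X^j$. By Markov's inequality, with probability at least $\frac13-\frac16=\frac16$ its run on $X^j$ releases a point of $I_j$ after at most $6T$ evaluations. Call this event $E_j$.

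Now run the sampler with the same randomness and the same value $Z$, answering its queries as though the loss were $0$ on $I_1$ and $n$ elsewhere. Abort if it asks for more than $6T$ evaluations. Let $J$ index the intervals in which this reference run evaluates or releases a point, so that $|J|\le6T+1$.

On $E_j$, the reference run and the run on $X^j$ coincide until a point of $I_j$ is first queried or released. Hence $E_j$ implies $j\in J$. Summing over $j=2,\dots,m$ gives

$$
\frac{m-1}{6}\le\mathbb E|J|\le6T+1,
$$

and so $T\ge(m-7)/36$. ∎
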